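# A Short Proof of a Corrected Convergence Theorem for an Inertial Bilevel Monotone Inclusion Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezugorie, Ugwunnadi, Ofoedu and Aphane stated a strong convergence theorem for an inertial Halpern-type method for bilevel monotone inclusions in 2-uniformly convex and uniformly smooth Banach spaces. The statement is false as printed. We prove it, with the same algorithm, after adding two conditions that its original proof uses tacitly: the inclusion and the variational inequality have a common solution, and the step sizes are bounded away from zero. The first condition is necessary for the conclusion, and the second cannot be omitted. The proof is a penalty argument based on one exact identity. It needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences.

*2020 Mathematics Subject Classification.* 47H05, 47J25.

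*Key words and phrases.* monotone inclusion; variational inequality; Halpern iteration; Banach spaces; strong convergence.

## 1. Introduction

Throughout, $E$ is a real Banach space, $E^*$ is its dual, and $C\subset E$ is nonempty, closed and convex.

**Definition 1.1.**

(a) An operator $B:E\to 2^{E^*}$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ whenever $x^*\in Bx$ and $y^*\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

(b) For $\delta>0$, a map $F:E\to E^*$ is *$\delta$-inverse strongly monotone* if $\langle x-y,Fx-Fy\rangle\ge\delta\|Fx-Fy\|^2$ for all $x,y\in E$.

(c) $VI(C,F)$ is the set of all $z\in C$ with $\langle x-z,Fz\rangle\ge0$ for every $x\in C$.

Let $A:E\to E^*$ be monotone and Lipschitz continuous, and let $B$ be maximal monotone. The bilevel problem considered here asks for a point of

$$\Gamma:=\{z\in Z:\ \langle x-z,Fx\rangle\ge0\ \text{ for all }x\in Z\},\qquad Z:=(A+B)^{-1}(0).$$

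Tseng [15] introduced a splitting method for finding points of $Z$ in Hilbert spaces. Shehu [13] extended it to 2-uniformly convex and uniformly smooth spaces, and obtained strong convergence by adding Halpern's anchoring step [7]. In the same spaces, Iiduka and Takahashi [8] studied a projection method for $VI(C,F)$. Ezugorie, Ugwunnadi, Ofoedu and Aphane [6] combined these steps with an inertial term, obtaining Algorithm 3.1 below. Their main result, [6, Theorem 3.1], asserts that the iterates converge strongly to a point of $\Gamma$ under conditions (C1)–(C4) below.

That assertion cannot be proved as printed, since Examples 4.1 and 4.2 refute it on the real line. Two hypotheses are missing. The estimate (3.12) of [6] treats a point of $\Gamma$ as a member of $VI(C,F)$, and the passage to the limit in (3.27) of [6] needs a positive lower bound on the step sizes $\lambda_n$. We therefore add the conditions

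$$Z\cap VI(C,F)\ne\emptyset\qquad\text{and}\qquad\inf_n\lambda_n>0,$$

and make no other restriction. The first holds whenever the conclusion does (Proposition 3.1), so it costs no generality. The second is already present in Shehu's theorem, as quoted in [6, Theorem 1.1].

The usual proof of such a result first bounds the iterates. It then treats two cases, by the lemmas of Xu [17] and Maingé [9]. This is the route of [6], and also of the general theorem of Aoyama, Kimura and Kohsaka [2]. Later lemmas, such as those of Saejung and Yotkaew [12] and Barros et al. [4, Lemma 3.1], absorb the work into a statement about real sequences. The device closest to ours keeps the residual, divided by the anchoring parameter, in the error term. We recall it from Yao, Liou and Postolache [18], and it also occurs in Colao and Foglia [5, (3.4)]. These two papers work in Hilbert spaces and bound the iterates first, and [5] still uses Maingé's two cases.

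Our simplification is to combine that device with an exact identity for the anchoring step, in place of the customary subdifferential inequality. The error term then has the form $m-P_n$. Here $m$ is the least value of a coercive function on $Z\cap VI(C,F)$, and $P_n$ is that function at $x_{n+1}$ plus a nonnegative penalty. The basic argument for penalty methods gives $\liminf P_n\ge m$ without any knowledge of the orbit, and convergence follows in a few lines. Beyond the textbook facts listed in Section 2, everything needed for the theorem is proved below.

## 2. Preliminaries

From now on $E$ is 2-uniformly convex and uniformly smooth, and $J:E\to E^*$ is the normalized duality mapping. We use the following standard facts.

- $E$ is reflexive. The map $J$ is bijective and uniformly continuous on bounded sets. The maps $J$ and $J^{-1}$ are the gradients of $\frac12\|\cdot\|^2$ on $E$ and on $E^*$, respectively [14].
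- $J^{-1}$ is Lipschitz continuous [16]. We fix a Lipschitz constant $L^*$.
- If $B$ is maximal monotone and $\lambda>0$, then $(J+\lambda B)^{-1}$ is single-valued and defined on all of $E^*$ [10].

Following Alber [1], put

$$\phi(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge0 .$$

The function $\phi(\cdot,y)$ is convex, continuous and coercive, and in particular weakly lower semicontinuous. Its unique minimizer on $C$ is denoted by $\Pi_Cy$. The first-order condition for this minimum is

$$\langle z-\Pi_Cy,\ J\Pi_Cy-Jy\rangle\ge0\qquad(z\in C).\tag{2.1}$$

The next two lemmas are known, and we include their short proofs. Formula (2.3) is the bias–variance identity for Bregman distances (compare [3]), and (2.4) is the descent lemma.

**Lemma 2.1.** *For all $p,x,y,z\in E$ and $\theta\in[0,1]$,*

$$\phi(p,z)-\phi(p,x)=\phi(y,z)-\phi(y,x)-2\langle y-p,Jx-Jz\rangle,\tag{2.2}$$

$$\phi(p,z)=\theta\big[\phi(p,x)-\phi(z,x)\big]+(1-\theta)\big[\phi(p,y)-\phi(z,y)\big]\quad\text{if }Jz=\theta Jx+(1-\theta)Jy,\tag{2.3}$$

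$$\phi(p,z)\le\phi(p,x)+2\langle x-p,Jz-Jx\rangle+L^*\|Jz-Jx\|^2,\tag{2.4}$$

$$\|p-z\|^2/L^*\le\phi(p,z)\le L^*\|Jp-Jz\|^2.\tag{2.5}$$

*Proof.* Expanding $\phi$ gives (2.2). The difference of the two sides of (2.3) does not depend on $p$, and it vanishes at $p=z$.

For (2.4), put $h=Jz-Jx$. The function $t\mapsto\phi(p,J^{-1}(Jx+th))$ has derivative

$$2\langle J^{-1}(Jx+th)-p,h\rangle\le2\langle x-p,h\rangle+2L^*t\|h\|^2\qquad(t\geq 0),$$

and we integrate over $[0,1]$.

Taking $x=p$ in (2.4) gives the upper bound in (2.5). Choosing instead $z$ with $Jz-Jx=J(p-x)/L^*$ gives $0\le\phi(p,x)-\|p-x\|^2/L^*$, which is the lower bound. □

**Lemma 2.2.** *Let $A:E\to E^*$ be monotone and $L$-Lipschitz with $L>0$, let $B$ be maximal monotone, and let $F$ be $\delta$-inverse strongly monotone. Suppose $z_n\rightharpoonup q$.*

(i) *If $\xi_n\in(A+B)z_n$ and $\xi_n\to0$, then $0\in(A+B)q$.*

(ii) *If $Fz_n\to0$, then $Fq=0$.*

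*Proof.* (i) We use Minty's trick. By (2.5),

$$\langle x-y,Jx-Jy\rangle=\tfrac12\big(\phi(x,y)+\phi(y,x)\big)\ge\|x-y\|^2/L^*.$$

Since $B$ is monotone, $(J+\lambda B)^{-1}$ is therefore $L^*$-Lipschitz. For $0<\lambda<1/(L^*L)$, the map $z\mapsto(J+\lambda B)^{-1}(Jq-\lambda Az)$ is a contraction of $E$. Its fixed point $z$ satisfies $Jq-Jz\in\lambda(A+B)z$. Monotonicity gives $\langle z-z_n,Jq-Jz-\lambda\xi_n\rangle\ge0$, and in the limit $\langle z-q,Jq-Jz\rangle\ge0$. Hence $z=q$, and so $0\in(A+B)q$.

(ii) Let $n\to\infty$ in $\delta\|Fz_n-Fq\|^2\le\langle z_n-q,Fz_n-Fq\rangle$. □

## 3. Main Results

Fix any $\mu>0$ such that $\mu\|x-y\|^2\le\phi(x,y)$ for all $x,y\in E$. By (2.5), such a constant exists. The hypotheses and the algorithm of [6] are as follows.

**Assumption 3.1.**

- **(C1)** $A:E\to E^*$ is monotone and $L$-Lipschitz with $L>0$, $B:E\to2^{E^*}$ is maximal monotone, and $Z\ne\emptyset$.
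- **(C2)** $F:E\to E^*$ is $\delta$-inverse strongly monotone with $\delta>2L^*$, $VI(C,F)\ne\emptyset$, and $\|Fu\|\le\|Fu-Fv\|$ for all $u\in C$ and $v\in VI(C,F)$.
- **(C3)** $\theta_n\in(0,1)$, $\theta_n\to0$, $\sum_n\theta_n=\infty$, $\gamma_n\in(0,\mu/2)$ and $\gamma_n/\theta_n\to0$.
- **(C4)** $\Gamma\ne\emptyset$.

**Algorithm 3.1.** Fix $x_0,x_1\in E$, $\alpha>0$, and parameters with

$$0<\lambda_n<\sqrt{\mu/(2L^*L^2)},\qquad 0<a<\beta_n<b<\min\{1,\delta/(2L^*)\}.$$

For $n\ge1$, choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|Jx_n-Jx_{n-1}\|\le\gamma_n$, and set

$$\begin{cases}
u_n=J^{-1}\big(Jx_n+\alpha_n(Jx_n-Jx_{n-1})\big),\\
v_n=(J+\lambda_nB)^{-1}(Ju_n-\lambda_nAu_n),\\
w_n=J^{-1}\big(Jv_n-\lambda_n(Av_n-Au_n)\big),\\
y_n=\Pi_CJ^{-1}(Jw_n-\beta_nFw_n),\\
x_{n+1}=J^{-1}\big(\theta_nJx_0+(1-\theta_n)Jy_n\big).
\end{cases}$$

The sign condition $\alpha_n\ge0$ is left implicit in [6].

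Put $\Omega:=Z\cap VI(C,F)$. Taking $u=v$ in (C2) shows that $F$ vanishes on $VI(C,F)$. Conversely, every zero of $F$ in $C$ lies in $VI(C,F)$. Thus

$$\Omega=Z\cap C\cap F^{-1}(0)\subset\Gamma,\tag{3.1}$$

where the inclusion holds because $Fz=0$ implies $\langle x-z,Fx\rangle\ge0$ for all $x$.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a 2-uniformly convex and uniformly smooth real Banach space $E$. Suppose that (C1)–(C4) hold, that $\Omega\ne\emptyset$, and that $\inf_n\lambda_n>0$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to a point of $\Gamma$, namely the unique minimizer of $\phi(\cdot,x_0)$ on $\Omega$.*

*Proof.* By (3.1) and Lemma 2.2, $\Omega$ is weakly sequentially closed. Hence $\phi(\cdot,x_0)$ attains its minimum $m$ on $\Omega$, say at $p$. Put $s_n:=\phi(p,x_n)$. We show that $s_n\to0$. By (2.5) this gives $x_n\to p\in\Gamma$, and it also shows that the minimizer is unique.

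Define

$$R_n:=\phi(p,u_n)-\phi(p,y_n)+\phi(x_{n+1},y_n),\qquad P_n:=\phi(x_{n+1},x_0)+\frac{1-\theta_n}{\theta_n}R_n .$$

Applied to the last line of the algorithm, (2.3) reads

$$s_{n+1}=(1-\theta_n)\,\phi(p,u_n)+\theta_n(m-P_n).\tag{3.2}$$

**Step 1: $R_n$ controls the residuals.** The estimates here are the usual ones for the steps of Tseng and of Iiduka and Takahashi (compare [8, 13]). The definitions of $v_n$ and $w_n$ give

$$\xi_n:=(Ju_n-Jw_n)/\lambda_n\in(A+B)v_n,\qquad\|Jv_n-Jw_n\|\le\lambda_nL\|u_n-v_n\|.\tag{3.3}$$

Since $p\in Z$, monotonicity gives $\langle v_n-p,Ju_n-Jw_n\rangle\ge0$. By (2.2), (2.5) and the upper bound on $\lambda_n$,

$$\begin{aligned}
\phi(p,w_n)-\phi(p,u_n)&\le\phi(v_n,w_n)-\phi(v_n,u_n)\\
&\le(L^*L^2\lambda_n^2-\mu)\|u_n-v_n\|^2\le-\tfrac\mu2\|u_n-v_n\|^2.
\end{aligned}\tag{3.4}$$

Since $p\in C$ and $Fp=0$, (2.1) and inverse strong monotonicity give

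$$\langle y_n-p,Jw_n-Jy_n\rangle\ge\beta_n\langle y_n-p,Fw_n\rangle\ge\beta_n\delta\|Fw_n\|^2-\beta_n\|y_n-w_n\|\,\|Fw_n\|.$$

Now use (2.2) with $x=w_n$ and $y=z=y_n$, then (2.5), and then $2st\le s^2/(2L^*)+2L^*t^2$:

$$\begin{aligned}
\phi(p,y_n)-\phi(p,w_n)&\le-\frac{\|y_n-w_n\|^2}{L^*}+2\beta_n\|y_n-w_n\|\,\|Fw_n\|-2\beta_n\delta\|Fw_n\|^2\\
&\le-\frac{\|y_n-w_n\|^2}{2L^*}-2\beta_n(\delta-L^*\beta_n)\|Fw_n\|^2 .
\end{aligned}$$

Here $2\beta_n(\delta-L^*\beta_n)\ge a\delta$. Adding (3.4), and applying (2.5) to $\phi(x_{n+1},y_n)$, we obtain

$$R_n\ge c\big(\|u_n-v_n\|^2+\|w_n-y_n\|^2+\|Fw_n\|^2+\|x_{n+1}-y_n\|^2\big),\tag{3.5}$$

where $c=\min\{\mu/2,\ 1/(2L^*),\ a\delta\}>0$.

**Step 2: $\liminf P_n\ge m$.** Suppose instead that $P_n\le m'<m$ along a subsequence, and take all limits in this step along it. Both summands of $P_n$ are nonnegative. The bound on the first shows that $x_{n+1}$ is bounded, so we may assume $x_{n+1}\rightharpoonup q$. Then $\phi(q,x_0)\le m'$.

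The bound on the second summand gives $R_n\to0$. By (3.5) and (3.3), the points $u_n,v_n,w_n,y_n,x_{n+1}$ have mutual distances tending to $0$, and $Fw_n\to0$. In particular, they all converge weakly to $q$. Moreover $\xi_n\to0$, because $J$ is uniformly continuous on bounded sets and $\inf_n\lambda_n>0$. Lemma 2.2 gives $q\in Z$ and $Fq=0$, and $q\in C$ because $y_n\in C$. So $q\in\Omega$ and $\phi(q,x_0)<m$, which contradicts the definition of $m$.

**Step 3: $s_n\to0$.** Since $\|Ju_n-Jx_n\|\le\gamma_n$, (2.4) and (2.5) yield

$$\phi(p,u_n)\le s_n+2\gamma_n\sqrt{L^*s_n}+L^*\gamma_n^2\le\Big(1+\frac{\theta_n}2\Big)s_n+\frac{3L^*\gamma_n^2}{\theta_n}.$$

Substituting in (3.2), we get

$$s_{n+1}\le\Big(1-\frac{\theta_n}2\Big)s_n+\theta_n\Big[m-P_n+3L^*\Big(\frac{\gamma_n}{\theta_n}\Big)^2\Big].$$

Let $\varepsilon>0$. By Step 2 and (C3), the square bracket is at most $\varepsilon$ for all large $n$. For those $n$,

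$$s_{n+1}-2\varepsilon\le(1-\theta_n/2)(s_n-2\varepsilon).$$

Since $\sum_n\theta_n=\infty$, iterating this inequality gives $\limsup s_n\le2\varepsilon$. As $\varepsilon$ is arbitrary, $s_n\to0$. □

The next result is not needed for convergence. It shows that the hypothesis $\Omega\neq\emptyset$ cannot be weakened.

**Proposition 3.1.** *Suppose that (C1)–(C4) hold and that the sequence of Algorithm 3.1 converges strongly to some $p\in\Gamma$. Then $p\in\Omega$.*

*Proof.* Since $\gamma_n\to0$ and $\theta_n\to0$, the first and last lines of the algorithm give $u_n\to p$ and $y_n\to p$. In particular $p\in C$. The proof of (3.4) used only $p\in Z$, so $\phi(p,w_n)\le\phi(p,u_n)\to0$, and $w_n\to p$. For $z\in C$, (2.1) gives

$$\langle z-y_n,\ Fw_n+(Jy_n-Jw_n)/\beta_n\rangle\ge0 .$$

The maps $F$ and $J$ are continuous and $\beta_n>a$, so in the limit $\langle z-p,Fp\rangle\ge0$. Thus $p\in Z\cap VI(C,F)$. □

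**Remark 3.1.** Under (C1)–(C4) and $\inf_n\lambda_n>0$, the conclusion of [6, Theorem 3.1] therefore holds if and only if $\Omega\ne\emptyset$. If $\Gamma\subset VI(C,F)$, as the proof in [6] presupposes, then $\Omega=\Gamma$ by (3.1). The limit is then the point $\Pi_\Gamma x_0$ named in that proof. Our argument does not use the restrictions $\delta>2L^*$, $b<1$ and $\gamma_n<\mu/2$.

## 4. Application and Examples

### 4.1. Convex minimization

**Theorem 4.1.** *Let $E$ be as in Theorem 3.1. Let $f:E\to\mathbb R$ be convex and differentiable with $L$-Lipschitz gradient, and let $g:E\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Suppose that $S:=\operatorname{argmin}(f+g)\ne\emptyset$, that (C3) holds, and that $\inf_n\lambda_n>0$. Then Algorithm 3.1 with $A=\nabla f$, $B=\partial g$, $F=0$ and $C=E$ converges strongly to $\Pi_Sx_0$.*

*Proof.* The operator $\partial g$ is maximal monotone [11], and $Z=S$ by the subdifferential sum rule. Condition (C2) holds for any $\delta>2L^*$, and $\Omega=\Gamma=S$. Apply Theorem 3.1. □

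### 4.2. Counterexamples to the uncorrected statement

In both examples let $E=\mathbb R$, $Ax=x$, $B=0$ and $F=0$, with $\mu=L=L^*=1$ and $\delta=3$. Take

$$\theta_n=\frac1{n+1},\qquad\gamma_n=\theta_n^2,\qquad\beta_n=\frac12,\qquad\alpha_n=0,\qquad x_0=x_1=1 .$$

Then (C1)–(C4) hold for every choice of $C$, and $\Gamma=Z=\{0\}$. Any $\lambda_n\in(0,1/\sqrt2)$ is admissible, and $w_n=(1-\lambda_n+\lambda_n^2)x_n$.

**Example 4.1** (no common solution). Let $C=[1,\infty)$ and $\lambda_n=1/2$. If $x_n=1$, then $w_n=3/4$, $y_n=1$ and $x_{n+1}=1$. So the sequence is constantly equal to $1\notin\Gamma$.

**Example 4.2** (vanishing step sizes). Let $C=\mathbb R$ and $\lambda_n=\theta_n$. Now $\Omega=\{0\}$ is nonempty, and even $\sum_n\lambda_n=\infty$. But $x_n\ge1/2$ implies

$$x_{n+1}\ge\theta_n+(1-\theta_n)^2x_n\ge\theta_n+\tfrac12(1-2\theta_n)=\tfrac12 .$$

So $x_n\ge1/2$ for all $n$, and the sequence does not converge to a point of $\Gamma$.

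## 5. Conclusion

Under the assumptions of [6], and with step sizes bounded away from zero, Algorithm 3.1 converges strongly to a point of $\Gamma$ exactly when $Z$ meets $VI(C,F)$. The convergence proof consists of the identity (3.2), the residual estimate (3.5) and a single passage to a weak limit along the iterates. Some condition on the step sizes is needed, by Example 4.2, but we do not claim that $\inf_n\lambda_n>0$ is the weakest possible one.
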